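# The Exact Order of Error in the Null Approximation of the Quasi GPF Test for Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The null distribution of the quasi GPF statistic for comparing covariance functions is usually approximated by a chi-squared-type mixture. For Gaussian samples, we show that the error at any fixed significance level is at most a constant times $\sqrt d/m$, where $m+1$ is the smallest group size and $d$ is the Welch–Satterthwaite degrees of freedom. The constant does not depend on the covariance function, the number of groups or the group sizes. The order is exact for equal group sizes and large $d$. For comparable group sizes, the approximation is consistent if and only if $d=o(m^2)$. The obstruction is a bias whose leading term is the same for every covariance function, and subtracting it widens the range of validity. For the quasi $F_{\max}$ statistic, we show that a finite null limit exists exactly when the standardized process is bounded, and we give an error bound that requires no continuity.

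## 1 Introduction

Data that come as curves are now routine in biology, medicine and engineering. Many procedures for comparing groups of curves presuppose a common covariance function. Checking this supposition is known as the equal-covariance function (ECF) testing problem.

For mean functions, a pointwise $F$ statistic can be made global by integration (Zhang and Liang 2014) or by taking a supremum (Zhang et al. 2019). Guo and Zhang (2016) carried both constructions over to the ECF problem, obtaining the quasi GPF and quasi $F_{\max}$ tests; see Guo, Zhou and Zhang (2019) for the journal version. Theorem 1 of Guo and Zhang (2016) states the null limits for a fixed number of Gaussian samples with proportional sizes and a fixed bounded covariance function. It gives no error bound. Their simulations show that the quasi GPF test becomes liberal for weakly correlated Gaussian curves.

Error bounds are available for several related statistics. For degenerate U-statistics, Bentkus and Götze (1999) obtained the order $1/n$ when the kernel has enough nonzero eigenvalues, with a constant depending on them. Liu et al. (2026) found the optimal rank-dependent rates under three moments, and Naumov et al. (2026) gave effective-dimension bounds for Euclidean balls. These results do not cover a statistic with a different random denominator at every point. For two covariance matrices, Zhang, Wang and Zhu (2022) justified a mixture approximation for an unstudentized statistic. Closest to our setting, Shu and Zhu (2026) proved nonasymptotic Gaussian and bootstrap bounds for a coordinatewise studentized one. That coordinatewise studentization creates a bias is familiar from tests for means (Gregory et al. 2015). We know of no earlier bound of order $1/n$, and no matching lower bound, for a pointwise studentized covariance statistic.

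For maxima, Chernozhukov et al. (2026) and Lopes and Masini (2026) obtained nearly root-$n$ rates under arbitrary covariance. Their bounds contain the logarithm of the number of coordinates, which the former paper shows to be unavoidable for general summands. Chernozhukov and Koike (2026) removed it for special laws, such as elliptical ones.

In this paper we replace the limit theorem for the quasi GPF statistic by a finite-sample bound of exact order, uniform over covariance functions and designs. We also determine when the limit theorem for the quasi $F_{\max}$ statistic holds. Like Guo and Zhang (2016), we assume Gaussian samples, so results for non-Gaussian data are not superseded.

Section 2 states the results and Section 3 illustrates them. All proofs are in the Appendix.

## 2 Main Results

Consider $k\ge2$ independent samples $y_{ij}(t)=\eta_i(t)+v_{ij}(t)$, $j=1,\dots,n_i$, on an interval $\mathcal T$, with $n_i\ge4$. In group $i$ the $v_{ij}$ are i.i.d. with mean zero and covariance function $\gamma_i$. The null hypothesis is
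$$H_0:\ \gamma_1=\cdots=\gamma_k=\gamma. \tag{2.1}$$
Put $n=\sum_in_i$, $m_i=n_i-1$, $m=\min_im_i$ and $N=n-k$. Let $\hat v_{ij}=y_{ij}-\bar y_i$, $\hat\gamma_i(s,t)=m_i^{-1}\sum_j\hat v_{ij}(s)\hat v_{ij}(t)$ and $\hat\gamma=N^{-1}\sum_im_i\hat\gamma_i$. The pointwise quasi $F$ statistic is
$$F_n(s,t)=\frac{(k-1)^{-1}\sum_im_i[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2}{N^{-1}\sum_{i,j}[\hat v_{ij}(s)\hat v_{ij}(t)-\hat\gamma_i(s,t)]^2}.$$
For a probability measure $\mu$ on $\mathcal T$ and a countable set $\mathcal S\subset\mathcal T$, define
$$T_n=\iint F_n(s,t)\,d\mu(s)\,d\mu(t),\qquad F_{\max}=\sup_{s,t\in\mathcal S}F_n(s,t).$$
A uniform $\mu$ gives the quasi GPF statistic up to a constant factor. A separating set $\mathcal S$ gives the quasi $F_{\max}$ statistic. Finite grids of design points are also covered.

**Assumption A**

1. The $v_{ij}$ are jointly measurable Gaussian processes.
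2. $\gamma(t,t)>0$ for all $t$. (Points of zero variance, where $F_n$ is undefined, are deleted.)

Let $\rho$ be the correlation function of $\gamma$, let $\varpi(s,t)=1+\rho^2(s,t)$, and put
$$\gamma_\omega[(s,t),(s',t')]=\frac{\rho(s,s')\rho(t,t')+\rho(s,t')\rho(t,s')}{\sqrt{\varpi(s,t)\varpi(s',t')}}.$$
Denote the eigenvalues of this kernel on $L^2(\mu\otimes\mu)$ by $\lambda_r$. They sum to one. The limits of Guo and Zhang (2016) are
$$T_0=\frac1{k-1}\sum_r\lambda_rA_r,\qquad F_0=\sup_{s,t\in\mathcal S}\frac1{k-1}\sum_{i=1}^{k-1}\omega_i^2(s,t),$$
where the $A_r$ are i.i.d. $\chi^2_{k-1}$ and the $\omega_i$ are i.i.d. $\mathrm{GP}(0,\gamma_\omega)$. Write $x_a$ for the $a$-quantile of $T_0$. Our bounds involve
$$d=\frac{k-1}{\sum_r\lambda_r^2},\qquad p=\Big(\iint\rho^2\,d\mu\,d\mu\Big)^{-1},\qquad \Lambda=\frac1k\sum_{i=1}^k\frac1{m_i}-\frac kN.$$
Here $d\ge1$ is the Welch–Satterthwaite degrees of freedom of $T_0$, and $p\ge1$ is an effective dimension of the curves. The imbalance $\Lambda$ lies in $[0,1/m]$ and vanishes for equal group sizes. The squared numerator of $\gamma_\omega$ integrates to $2p^{-2}$ plus twice the trace of the fourth power of the operator with kernel $\rho$. That trace lies in $[0,p^{-2}]$, so
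$$(k-1)p^2/4\le d\le2(k-1)p^2. \tag{2.2}$$

Throughout, $m_0$ is a sufficiently large absolute constant. Other constants are positive and depend only on their subscripts.

**Theorem 1.** *Suppose Assumption A and (2.1) hold.*

*(i) For every $a\in(0,1)$,*
$$\sup_{x\ge x_a}\big|\Pr(T_n>x)-\Pr(T_0>x)\big|\le C_a\frac{\sqrt d}{m}.$$

*(ii) Let $\alpha\in(0,1)$. If the group sizes are equal, $m\ge m_0$ and $d\ge d_\alpha$, then*
$$c_\alpha\min\Big(1,\frac{\sqrt d}m\Big)\le\Pr(T_n>x_{1-\alpha})-\alpha\le C_\alpha\min\Big(1,\frac{\sqrt d}m\Big).$$

*(iii) Let $k,\gamma,\mu$ and the group sizes vary in any way such that $m\to\infty$ and $N/(km)$ stays bounded. Then $\sup_x|\Pr(T_n\le x)-\Pr(T_0\le x)|\to0$ if and only if $d/m^2\to0$.*

In the setting of Guo and Zhang (2016), part (i) gives the rate $1/n$ with no condition on the eigenvalues. It also dispenses with proportional group sizes, bounded variances and a fixed $k$. Only the extreme left tail is excluded, where the density of $T_0$ may be unbounded and which plays no part in testing. The lower bound in (ii) holds for every covariance function with $d\ge d_\alpha$, and it shows that the error makes the test liberal.

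The next theorem locates the main source of the error.

**Theorem 2.** *Suppose Assumption A and (2.1) hold and $m\ge m_0$. Then $\delta_n=\mathrm ET_n-1$ satisfies*
$$\Big|\delta_n-\frac{2(k+1)}{n-k}\Big|\le\frac{Ck}{Nm}, \tag{2.3}$$
*and for every $a\in(0,1)$,*
$$\sup_{x\ge x_a}\big|\Pr(T_n-\delta_n>x)-\Pr(T_0>x)\big|\le C_a\Big(\frac{\sqrt p}m+p\Lambda\Big). \tag{2.4}$$

The bound (2.4) does not deteriorate as $k$ grows, and the leading term in (2.3) involves nothing unknown. This suggests the corrected statistic
$$\tilde T_n=T_n-\frac{2(k+1)}{n-k}.$$
By (2.3) and Lemma 1 below, (2.4) holds for $\tilde T_n$ in place of $T_n-\delta_n$ after adding $C_a\sqrt d/m^2$ to the bound. For a fixed number of equal groups, $\tilde T_n$ is therefore correctly calibrated by $T_0$ whenever $p=o(m^2)$, whereas $T_n$ requires $p=o(m)$.

For the supremum, the relevant quantity is
$$w=1+\mathrm E\sup_{t\in\mathcal S}|v_{11}(t)|/\sqrt{\gamma(t,t)}.$$

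**Theorem 3.** *Suppose Assumption A and (2.1) hold. If $w<\infty$, then $F_0<\infty$ almost surely and*
$$\sup_x\big|\Pr(F_{\max}\le x)-\Pr(F_0\le x)\big|\le C_k\,w^{3/2}m^{-1/52}.$$
*If $w=\infty$, then $F_0=\infty$ almost surely, and $F_{\max}\to\infty$ in probability as $m\to\infty$ with $k,\gamma,\mathcal S$ fixed.*

We make no claim of optimality for the exponent $1/52$. The point is that the bound involves neither the number of design points nor a modulus of continuity. All three theorems concern the true laws of $T_0$ and $F_0$. The further error from estimating those laws is not studied here.

## 3 Some Examples

**Short-range correlation.** Let $\mu$ be uniform on $[0,1]$ and $\rho(s,t)=e^{-J|s-t|}$, so that $p/J\to1$ as $J\to\infty$. For comparable groups, the mixture approximation is consistent exactly when $J\sqrt k=o(m)$. The same holds for $J$ independent design points, where $p=J$. With a fixed covariance function and many groups, the condition is $k=o(m^2)$.

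**The simulation designs of Guo and Zhang (2016).** There $k=3$ and $n=80,120,250$, so the leading bias is $0.104$, $0.068$ and $0.032$. For the least correlated Gaussian curves, their Table 1 reports sizes of $7.78\%$, $6.70\%$ and $5.27\%$ for $\mathrm{GPF}_{nv}$ at nominal level $5\%$. The direction and trend agree with our results, although those figures also reflect estimated critical values.

**Brownian motion.** Take $\gamma(s,t)=\min(s,t)$ on $(0,1]$, with $\mu$ uniform and $\mathcal S$ dense. Then $p=2$, so for fixed $k$ the quasi GPF error is $O(1/m)$. However, $w=\infty$ by the law of the iterated logarithm, and $F_{\max}$ diverges. Bounded variances and continuous paths thus do not ensure a finite limit.

**A bounded discontinuous process.** Let $v_{11}(t_l)=(1-1/\log l)^{1/2}g_0+(\log l)^{-1/2}g_l$ for $l\ge3$, with independent standard normal $g_l$. Then $v_{11}(t_l)\to g_0$ in $L^2$, while $\limsup_l[v_{11}(t_l)-g_0]=\sqrt2$. The fields $\omega_i$ inherit this discontinuity, so no functional central limit theorem with a tight limit is available. Theorem 3 still applies, because $w<\infty$.

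## Appendix

The proof of (2.4) combines Lindeberg replacement for multilinear forms (Mossel, O'Donnell and Oleszkiewicz 2010) with localized integration by parts (Bally and Caramellino 2019; Bally, Caramellino and Poly 2020). The cancellation of the $n^{-1/2}$ term by symmetry is classical; see Götze (1979). Uniformity over covariance functions comes from Lemmas 2 and 6.

### A.1 Preliminaries

By location and scale invariance, we may take the curves to be $X_j(t)=\langle g_j,\phi_t\rangle$, $j=1,\dots,n$. The $g_j$ are independent standard Gaussian sequences and the $\phi_t$ are unit vectors in $\ell^2$. Let $I_i$ index group $i$. Write
$$u=(s,t),\qquad \nu=\mu\otimes\mu,\qquad \kappa=\sum_r\lambda_r^2,\qquad \sigma^2=\operatorname{Var}T_0=2/d.$$
The symbol $O_2(h)$ denotes a random variable with $L^2$ norm at most $Ch$, uniformly in $u$.

A *polynomial* is an element of the sum of the Wiener chaoses up to an absolute order. Let $\nabla$ be the Gaussian gradient and $\mathcal L$ the Ornstein–Uhlenbeck generator. We use three standard facts. The first and third can be found in Janson (1997), and the second is due to Carbery and Wright (2001).

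* **(P1)** For polynomials, $\|W\|_q\le C_q\|W\|_2$ and $\|\mathcal LW\|_2\le C\|W\|_2$. Also $WW'$ and $\langle\nabla W,\nabla W'\rangle$ are polynomials with $L^2$ norm at most $C\|W\|_2\|W'\|_2$.
* **(P2)** A nonzero polynomial of degree at most $r$ satisfies $\Pr(|W|\le h\|W\|_2)\le Crh^{1/r}$.
* **(P3)** If two jointly Gaussian linear spaces have maximal correlation $\varrho$, conditional expectation from one to the other has norm at most $\varrho^l$ on the $l$th chaos. Hence centered even functions of the two spaces have correlation at most $\varrho^2$ in absolute value.

Let $\Psi$ be the distribution function of $U_0=(T_0-1)/\sigma$, and let $y_a$ be its $a$-quantile.

**Lemma 1.** *For $h>0$ and all $y$, $\Psi(y+h)-\Psi(y)\le C\sqrt h$. In particular $y_a-y_{a/2}\ge c_a$. Moreover, $\Psi$ is $C_a$-Lipschitz on $[y_a,\infty)$, and $\Psi(y_a)-\Psi(y_a-h)\ge c_a\min(h,1)$.*

*Proof.* The first claim is (P2) for $U_0-y$. Chebyshev's inequality gives $|y_a|\le C_a$. Since $U_0$ is a convex function of a Gaussian sequence, $\log\Psi$ is concave. Its slopes to the right of $y_a$ are therefore at most $\log2/(y_a-y_{a/2})$. Its slopes to the left are at least $\log[(1+a)/(2a)]/(y_{(1+a)/2}-y_a)$. ∎

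**Lemma 2.** *Let $R_u=O_2(\theta)$ be a centered even function of $(X_j(s),X_j(t))_{j\le n}$, jointly measurable in $u$. Then $\int R_u\,d\nu=O_2(\theta/\sqrt p)$.*

*Proof.* The set $\{|\rho(u)|>1/2\}$ has measure at most $4/p$ and contributes $O_2(\theta/p)$. For $u,u'$ outside it, the two $2\times2$ correlation matrices have eigenvalues at least $1/2$. The squared maximal correlation is then at most
$$4[\rho^2(s,s')+\rho^2(s,t')+\rho^2(t,s')+\rho^2(t,t')].$$
This integrates to $16/p$, and (P3) completes the proof. ∎

### A.2 Expansion of the statistic

Fix $u$. Put $\xi_j=[X_j(s)X_j(t)-\rho]/\sqrt\varpi$, $\zeta_j=\xi_j^2-1$ and $z_i=\sqrt{m_i/\varpi}\,(\hat\gamma_i-\rho)$. The $z_i$ are independent with mean zero and variance one, and
$$z_i=\sqrt{\frac{m_i}{n_i}}\,S_i+V_i,\qquad S_i=\frac1{\sqrt{n_i}}\sum_{j\in I_i}\xi_j,\qquad V_i=-\frac{\sum_{j\ne l\in I_i}X_j(s)X_l(t)}{n_i\sqrt{m_i\varpi}}=O_2(m_i^{-1/2}). \tag{A.1}$$
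Let $\mathbf P$ be the projection of $\mathbb R^k$ onto the orthogonal complement of $(\sqrt{m_i})_i$. Then $F_n(u)=A/D$, where
$$A=\frac{z^T\mathbf Pz}{k-1},\qquad D=\frac1N\sum_i\mathcal E_i,\qquad \mathcal E_i=\sum_{j\in I_i}(\xi_j+e_j)^2,$$
$$e_j=-\frac{z_i}{\sqrt{m_i}}+\frac{\bar X_i(s)\bar X_i(t)-\bar X_i(s)X_j(t)-\bar X_i(t)X_j(s)}{\sqrt\varpi}.$$
The variables $\xi_j$, $\xi_jX_j(s)$ and $\xi_jX_j(t)$ are centered, so (P1) gives
$$\mathcal E_i=\sum_{j\in I_i}\xi_j^2+r_i,\qquad r_i=2\sum_{j\in I_i}\xi_je_j+\sum_{j\in I_i}e_j^2=O_2(1). \tag{A.2}$$

**Lemma 3.** *If $m\ge m_0$, then $\|1/D\|_4\le C$.*

*Proof.* Write $X_j(s)=a_j$ and $X_j(t)=\rho a_j+\sqrt{1-\rho^2}\,b_j$ with independent standard normal $a_j,b_j$. Within a group, $(e_j)$ is a linear combination of $\mathbf 1$, $(a_j)$ and $(b_j)$. Choose $M\ge N/8$ disjoint quadruples of indices, each inside one group. By Hadamard's inequality, each quadruple contributes to $ND$ at least
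$$W=\det(\mathbf 1,a,b,\xi)^2/(4|a|^2|b|^2),$$
where all vectors are restricted to the quadruple.

The determinant has degree four. Its second moment is $24$, because $1,a_j,b_j,\xi_j$ are orthonormal. By (P2) and the Cauchy–Schwarz inequality, $\mathrm EW^{-1/20}\le C$. The $M$ copies of $W$ are independent. For $M\ge80$, the arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathrm ED^{-4}\le8^4(\mathrm EW^{-4/M})^M\le8^4(\mathrm EW^{-1/20})^{80}.\qquad∎$$

We have $\varpi\mathcal E_i=\sum_j\hat v_{ij}^2(s)\hat v_{ij}^2(t)-(m_i-1)\hat\gamma_i^2$. Its mean is
$$\frac{m_i^2}{n_i}(1+2\rho^2)-(m_i-1)\Big(\rho^2+\frac\varpi{m_i}\Big)=(m_i-2)\varpi+O(1/m_i).$$
Thus
$$\bar D:=\mathrm ED=1-\frac{2k}N+O\Big(\frac k{Nm}\Big),\qquad\Delta:=D-\bar D=O_2(N^{-1/2}). \tag{A.3}$$
For $l\le8$, Lemma 3 and (P1) give
$$F_n(u)=A\sum_{b=0}^{l-1}\frac{(-\Delta)^b}{\bar D^{b+1}}+\frac{A(-\Delta)^l}{\bar D^lD},\qquad\text{with last term }O_2(N^{-l/2}). \tag{A.4}$$

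**Lemma 4.** *Uniformly in $u$, $\mathrm EF_n(u)=1+2(k+1)/N+O(k/(Nm))$. Hence (2.3) holds.*

*Proof.* Both $z_i/\sqrt{m_i}$ and $\mathcal E_i/m_i$ are polynomial functions of finitely many sample moments, with coefficients of the form constant plus $O(1/m_i)$. By the formula of Leonov and Shiryaev (1959), a joint cumulant of $q$ products of sample means is a polynomial in $1/n_i$ divisible by $n_i^{1-q}$. So, for $r+b\ge2$, the joint cumulant of $r$ copies of $z_i$ and $b$ copies of $\mathcal E_i$ equals
$$m_i^{1-r/2}[c_{rb}+O(1/m_i)],$$
where $c_{rb}$ is a bounded function of $\rho(u)$ alone.

Expand $\mathrm Ez_iz_{i'}\Delta^b$, $b\le3$, into cumulants and sum against $\mathbf P_{ii'}/(k-1)$. Partitions that separate $z_i$ from $z_{i'}$ contribute $O(N^{-2})$, because $\mathbf P$ annihilates $(\sqrt{m_i})_i$. The other partitions require $i=i'$. Consequently
$$\mathrm EA\Delta=\frac{c_{21}+O(1/m)}N,\qquad \mathrm EA\Delta^2=\frac{c_{02}+O(1/m)}N,\qquad \mathrm EA\Delta^3=O(N^{-2}).$$

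We identify the constants by letting $n_i\to\infty$. By (A.2), $c_{02}=\mathrm E\zeta_1^2$. Also $c_{21}=\lim\operatorname{Cov}(z_i^2,\mathcal E_i)$. Each term of $V_i$ is odd in a single curve, so $\mathrm ES_iV_i\sum_{j\in I_i}\zeta_j=0$. Hence (A.1) gives $\operatorname{Cov}(z_i^2,\sum_{j\in I_i}\zeta_j)\to\mathrm E\zeta_1^2$.

Substituting $e_j$ into (A.2) gives $r_i=-S_i^2+\psi_i+O_2(n_i^{-1/2})$. Here $\psi_i$ is a fixed quadratic form in the normalized sums of $X_j(s)$, $X_j(t)$, $\xi_jX_j(s)$ and $\xi_jX_j(t)$. These sums are odd, so they are uncorrelated with $S_i$ and asymptotically independent of it. All moments converge by (P1), and therefore $\operatorname{Cov}(z_i^2,r_i)\to-2$.

Thus $c_{02}-c_{21}=2$. Now use (A.3) and (A.4) with $l=4$. ∎

For $j\in I_i$ and $l\in I_{i'}$, set $\Pi_{jl}=\mathbf P_{ii'}/\sqrt{n_in_{i'}}$. Then $\Pi$ is an $n\times n$ projection of rank $k-1$, with
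$$\Pi_{jj}\le1/m,\qquad |\Pi\mathbf 1|^2\le\sum_i(\sqrt{n_i}-\sqrt{m_i})^2\le k/m.$$
Let $x_{jr}$ be the standardized principal components of $\xi_j(\cdot)$ in $L^2(\nu)$. Extend them, in the same way for every $j$, to an orthonormal basis of the centered polynomials of degree at most four in $g_j$, and put $\lambda_r=0$ for the added indices. We call $(x_{jr})_r$ *row $j$*. A *multilinear form* of order $l$ is an $L^2$ combination of products of $l$ entries from distinct rows. Define
$$\beta_r=\frac{\lambda_r}{(k-1)\sigma},\qquad Q=\sum_r\beta_r\sum_{j\ne l}\Pi_{jl}x_{jr}x_{lr},\qquad\text{so that }\ 2(k-1)\sum_r\beta_r^2=1.$$

**Lemma 5.** *For $m\ge m_0$,*
$$(T_n-\mathrm ET_n)/\sigma=Q+Y+R,\qquad \|Y\|_2^2\le C(p\Lambda+1/m),\qquad\|R\|_2\le C\sqrt p/m.$$
*Here $Y$ is a sum of multilinear forms of orders one and three, invariant under permutations within groups. Moreover, $R-R'$ is a polynomial for some $R'=O_2(p/m^4)$.*

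*Proof.* Let $\theta=1/(m\sqrt k)$, and write $W\approx W'$ if $W-W'$ has standard deviation at most $C\theta$. If $(a_i,b_i)$ are independent pairs of centered polynomials, then
$$\operatorname{Var}(a^T\mathbf Pb)\le C(k-1)\max_i\|a_i\|_2^2\max_i\|b_i\|_2^2, \tag{A.5}$$
since $\sum\mathbf P_{ii'}^2=k-1$. In particular $A-1=O_2(k^{-1/2})$.

Put $H=N^{-1}\sum_j\zeta_j=O_2(N^{-1/2})$. By (A.2), $\Delta=H+O_2(\sqrt k/N)$. Since $N\ge km$ and $\bar D=1+O(1/m)$, (A.4) with $l=2$ gives
$$F_n(u)\approx A-H-(A-1)H.$$

By (A.1) and (A.5), $A\approx(S^T\mathbf PS+2S^T\mathbf PV)/(k-1)$. The first part is
$$\frac{S^T\mathbf PS}{k-1}=1+Q_u+\frac{\sum_j\Pi_{jj}\zeta_j}{k-1},\qquad Q_u=\frac{\sum_{j\ne l}\Pi_{jl}\xi_j\xi_l}{k-1}.$$
Let $K_1$ consist of the terms of $2S^T\mathbf PV/(k-1)$ that involve three distinct curves. The other terms are multiples of $(\xi_j+\xi_l)X_j(s)X_l(t)$, $j\ne l\in I_i$, with coefficients $O(k^{-1}m_i^{-2})$. They are orthogonal for different pairs $\{j,l\}$, so they total $O_2(\theta)$.

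It follows that $A-1-Q_u=O_2((km)^{-1/2})$, whence $(A-1)H\approx Q_uH$. Let $K_2$ consist of the terms of $Q_uH$ that involve three distinct curves. The rest is
$$\frac2{(k-1)N}\sum_{j\ne l}\Pi_{jl}\xi_j\zeta_j\xi_l.$$
Split $\xi_j\zeta_j$ into its mean and its centered part. The sum is then seen to be $O_2(\|\Pi\|_F+|\Pi\mathbf 1|)=O_2(\sqrt k)$, so $Q_uH\approx K_2$.

Finally, $\Pi_{jj}=1/m_i-1/N+O(m_i^{-2})$ for $j\in I_i$. Collecting terms,
$$F_n(u)-\mathrm EF_n(u)=Q_u+L_u+K_1-K_2+R_u,\qquad L_u=\frac1{k-1}\sum_i\Big(\frac1{m_i}-\frac kN\Big)\sum_{j\in I_i}\zeta_j,$$
where $R_u=O_2(\theta)$ is centered and even. Since $\sum_im_i(1/m_i-k/N)^2=k\Lambda$, we have $L_u=O_2(\sqrt{\Lambda/k})$.

Integrate over $u$ and divide by $\sigma$. The term $Q_u$ gives $Q$. Set $Y=\sigma^{-1}\int(L_u+K_1-K_2)\,d\nu$ and $R=\sigma^{-1}\int R_u\,d\nu$. As $\sigma^{-1}\le C\sqrt k\,p$ by (2.2), Lemma 2 gives the required bounds for $R$ and for the contribution of $L_u$.

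Each of $\int K_1\,d\nu$ and $\int K_2\,d\nu$ is a sum over distinct triples, with squared coefficients totalling at most $C/(km)$. The kernels are $\int\xi_hX_j(s)X_l(t)\varpi^{-1/2}d\nu$ and $\int\xi_j\xi_l\zeta_h\,d\nu$. They are centered in each curve, and their second moments are
$$\iint\frac{\gamma_\omega(u,u')\rho(s,s')\rho(t,t')}{\sqrt{\varpi(u)\varpi(u')}}\,d\nu\,d\nu\le\frac{\sqrt\kappa}p\le C\kappa,\qquad \iint\gamma_\omega^2(u,u')\,\mathrm E[\zeta_1(u)\zeta_1(u')]\,d\nu\,d\nu\le C\kappa.$$
Both sums therefore have variance at most $C\kappa/(km)\le C\sigma^2/m$.

For $R'$, take $\sigma^{-1}$ times the integral of the last term of (A.4) with $l=8$. ∎

### A.3 Smoothing without eigenvalue conditions

A *hybrid* of a multilinear form is obtained by replacing some rows by independent standard Gaussian sequences. It is a polynomial with the same $L^2$ norm. Let $Q_j$ collect the terms of $Q$ involving row $j$, and $Q_{jl}$ those involving both rows $j$ and $l$. With $\iota_j=2\Pi_{jj}/(k-1)$, every hybrid satisfies
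$$\|Q_j\|_2^2\le\iota_j\le\frac2m,\qquad\sum_j\iota_j=2,\qquad\|Q_{jl}\|_2^2=\frac{2\Pi_{jl}^2}{k-1}\le\frac{\iota_j}m. \tag{A.6}$$
Put $M_r=\sum_{j,l}\Pi_{jl}x_{jr}x_{lr}\ge0$. When all rows are Gaussian, $\sum_r\beta_r(M_r-k+1)$ is a copy of $U_0$.

In this subsection $1/m\le\epsilon\le1$, and $U$ is any hybrid of $Q$ plus a polynomial that is $O_2(\sqrt\epsilon)$. Write $\Gamma=|\nabla U|^2$.

**Lemma 6.** *For all $q\ge1$ and $v\ge\epsilon$, $\Pr(\Gamma\le v,\ U\ge y_a)\le C_{a,q}v^q$.*

*Proof.* We may suppose that $v$ is small in terms of $a$. Put $\tau=v^{1/16}$. Call an event *negligible* if its probability is at most $C_qv^q$ for every $q$. By (P1), a polynomial that is $O_2(v^b)$ is at most $v^{b'}$ in absolute value outside a negligible event, for any fixed $b'<b$.

*Step 1: a lower bound for the gradient.* Let $\nabla_j$ and $\mathrm E_j$ act on the Gaussian variables underlying row $j$, and put $W_j=(1-\mathrm E_j)|\nabla_jQ|^2$. By (P1), $\|W_j\|_2\le C\iota_j$. Since $Q_j-Q_{jl}$ does not involve row $l$, we also have $\|(1-\mathrm E_l)W_j\|_2\le C\iota_j^{1/2}\|Q_{jl}\|_2$. For $j\ne l$,
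$$|\mathrm EW_jW_l|=\big|\mathrm E[(1-\mathrm E_l)W_j\cdot(1-\mathrm E_j)W_l]\big|\le Cm^{-1}\|Q_{jl}\|_2^2.$$
Hence $\sum_jW_j=O_2(m^{-1/2})$ by (A.6).

Let $G=\sum_r\beta_r^2M_r$. The Gaussian Poincaré inequality gives
$$\sum_j\mathrm E_j|\nabla_jQ|^2\ge4\sum_{j,r}\beta_r^2\Big(\sum_{l\ne j}\Pi_{jl}x_{lr}\Big)^2\ge2G-4\sum_{j,r}\beta_r^2\Pi_{jj}^2x_{jr}^2,$$
and the last sum is $O_2(1/m)$. Also $|\nabla Q|^2\le2\Gamma+2|\nabla(U-Q)|^2$. So $G$ is at most $\Gamma$ plus a polynomial that is $O_2(\sqrt v)$. Outside a negligible event, $\Gamma\le v$ therefore implies $G\le\tau^4$.

It remains to show that $\{G\le\tau^4,\ U\ge y_a\}$ is negligible. Let $\mathcal A=\{r:\beta_r>\tau\}$ and $b=(k-1)\sum_{r\notin\mathcal A}\beta_r^2$.

*Step 2: the case $b\ge\tau$.* The variable $G'=\sum_{r\notin\mathcal A}\beta_r^2M_r$ has mean $b$. Its terms with $j\ne l$ have total variance at most $2\tau^2b$. Those with $j=l$ have total variance at most $Cb^2/m$. Thus $G'/b-1=O_2(\sqrt\tau)$, and $G\ge G'\ge\tau/2>\tau^4$ outside a negligible event.

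*Step 3: the case $b<\tau$.* Put $\vartheta=(k-1)\sum_{r\in\mathcal A}\beta_r\le1/\tau$. The terms of $Q$ with $r\notin\mathcal A$ total $O_2(\sqrt\tau)$. The others equal
$$\sum_{r\in\mathcal A}\beta_rM_r-\sum_j\Pi_{jj}\sum_{r\in\mathcal A}\beta_rx_{jr}^2\le G/\tau-\vartheta+O_2(\vartheta m^{-1/2}),$$
and $\vartheta m^{-1/2}\le\tau^7$. Outside a negligible event, $G\le\tau^4$ therefore implies $U\le-\vartheta+\tau^{1/4}$.

On the other hand, $U_0+\vartheta$ is a nonnegative variable plus a centered variable of variance $2b<2\tau$. Chebyshev's inequality and Lemma 1 give
$$\Psi(-\vartheta+\tau^{1/4})\le\Psi(-\vartheta-\tau^{1/4})+C\tau^{1/8}\le2\sqrt\tau+C\tau^{1/8}<a.$$
Hence $-\vartheta+\tau^{1/4}<y_a$, which completes the proof. ∎

Call $f:\mathbb R\to[0,1]$ an *$\epsilon$-step* if it is smooth, rises from $0$ to $1$ over an interval of length $\epsilon$, and satisfies $|f^{(l)}|\le C\epsilon^{-l}$ for $l\le6$.

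**Lemma 7.** *If an $\epsilon$-step $f$ vanishes on $(-\infty,y_a]$, then $|\mathrm Ef^{(l)}(U)W|\le C_a\|W\|_2$ for every polynomial $W$ and $l\le6$.*

*Proof.* Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. By Lemma 6,
$$\big|\mathrm Ef^{(l)}(U)W[1-\chi(\Gamma/\epsilon)]\big|\le C\epsilon^{-l}\|W\|_2\Pr(\Gamma\le2\epsilon,\ U\ge y_a)^{1/2}\le C_a\|W\|_2.$$
For the remaining part, start from $V=W\chi(\Gamma/\epsilon)$ and apply $l$ times the integration by parts formula
$$\mathrm E\varphi'(U)V=-\mathrm E\varphi(U)\big[(V/\Gamma)\mathcal LU+\langle\nabla(V/\Gamma),\nabla U\rangle\big].$$
The result is a bounded number of terms $\mathrm Ef(U)W'\psi(\Gamma)$. By (P1) and $\|U\|_2\le C$, each $W'$ is a polynomial with $\|W'\|_2\le C\|W\|_2$. The $i$th derivative of $x\mapsto\chi(x/\epsilon)$ is bounded by $C_ix^{-i}$, so $|\psi(x)|\le C(1+x^{-2l})1\{x\ge\epsilon\}$. Lemma 6 with $q=4l+1$ gives $\mathrm E\psi^2(\Gamma)1\{U\ge y_a\}\le C_a$. The Cauchy–Schwarz inequality finishes the proof. ∎

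### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Only (2.4) remains. Let $\epsilon=\sqrt p/m+p\Lambda\ge1/m$. By Lemma 1 we may assume that $\epsilon\le1$ and $y_a-2\epsilon\ge y_{a/2}$. Then $p\le m^2$, and $\Pr(|R'|>\epsilon)\le Cm^{-2}$. Since $\Psi$ is $C_a$-Lipschitz on $[y_{a/2},\infty)$, it suffices to prove
$$|\mathrm Ef(Q+Y+R-R')-\mathrm Ef(U_0)|\le C_a\epsilon \tag{A.7}$$
for $\epsilon$-steps $f$ that vanish on $(-\infty,y_{a/2}]$.

We use Taylor's formula with integral remainder. Every argument of a derivative of $f$ below is a hybrid of $Q$ plus a polynomial that is $O_2(\sqrt\epsilon)$, so Lemma 7 applies. Implied constants may now depend on $a$. Lemmas 5 and 7 first give
$$\mathrm Ef(Q+Y+R-R')=\mathrm Ef(Q)+\mathrm Ef'(Q)Y+O(\epsilon).$$

*A replacement bound.* Let $Q'$ be $Q$ or $Q-Q_j$. Let $W$ be a sum of multilinear forms of order at most three, with $\|W\|_2\le b$. A subscript $h$ denotes the terms involving row $h$. Suppose $\|W_h\|_2^2\le Cb^2/m$ for all rows $h$ in some set. We claim that, for $l\in\{1,3\}$ and starting from any hybrid, making those rows Gaussian changes $\mathrm Ef^{(l)}(Q')W^l$ by
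$$O(b^lm^{-1/2}). \tag{A.8}$$
To see this, replace one row at a time and consider
$$\varphi(t)=\mathrm Ef^{(l)}(Q'-Q'_h+tQ'_h)\,(W-W_h+tW_h)^l.$$
The values $\varphi(0),\varphi'(0),\varphi''(0)$ depend on row $h$ only through its first two moments, so the replacement leaves them unchanged. On $[0,1]$, Lemma 7 gives $|\varphi'''|\le C_ab^l(\iota_h^{1/2}+\|W_h\|_2/b)^3$. The quantities in parentheses are $O(m^{-1/2})$ and their squares have a bounded sum. This proves (A.8).

*The odd term.* By symmetry within groups, $\|Y_h\|_2^2\le3\|Y\|_2^2/m$. When all rows are Gaussian, changing all their signs preserves $Q$ and reverses $Y$, so $\mathrm Ef'(Q)Y=0$. For the original rows, (A.8) therefore gives
$$\mathrm Ef'(Q)Y=O(\|Y\|_2\,m^{-1/2})=O(\epsilon).$$

*The main term.* Replace the rows in $\mathrm Ef(Q)$ one at a time. At row $j$, expand around $Q-Q_j$. The terms of order at most two agree before and after the replacement, and the fourth-order remainders are $O(\iota_j^2)$. The two third-order terms have the form $\frac16\mathrm Ef'''(Q-Q_j)Q_j^3$.

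Apply (A.8) with $W=Q_j$ and $b^2=\iota_j$ to all rows other than $j$, as (A.6) permits. Once those rows are Gaussian, changing their signs shows that the expectation is zero. Thus the third-order terms are $O(\iota_j^{3/2}m^{-1/2})$. Summing over $j$, the total change in $\mathrm Ef(Q)$ is $O(1/m)$.

*The diagonal.* With all rows Gaussian, $Q=U_0-J$, where $J=\sum_{r,j}\beta_r\Pi_{jj}(x_{jr}^2-1)$ and $\|J\|_2^2\le1/m$. Hence
$$\mathrm Ef(Q)=\mathrm Ef(U_0)-\mathrm Ef'(U_0)J+O(1/m).$$
Now $U_0$ is a function of the vectors $\Pi(x_{jr})_j$, so we may replace $J$ by its conditional expectation given them. This replaces the matrix $\operatorname{diag}(\Pi)$ in each centered quadratic form by $\Pi\operatorname{diag}(\Pi)\Pi$, whose Frobenius norm is at most $\sqrt{k-1}/m$. The conditional expectation is therefore $O_2(1/m)$, and Lemma 7 gives $\mathrm Ef'(U_0)J=O(1/m)$. This proves (A.7). ∎

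**Proof of Theorem 1.** Put $e=\sqrt d/m$ and $U_n=(T_n-1)/\sigma$. Part (i) is trivial for $m<m_0$, so let $m\ge m_0$. By (2.2), $p\le2\sqrt d$. Lemmas 4 and 5 give
$$c\,\frac{km}N\,e\le\mathrm EU_n\le Ce,\qquad\operatorname{Var}U_n\le C(1+p/m)\le C(1+e). \tag{A.9}$$

(i) We may assume $e$ is so small that $\mathrm EU_n\le y_a-y_{a/2}$. Apply (2.4) with $a/2$ at the point $x-\delta_n$, and note that $\sqrt p/m+p\Lambda\le4e$. By Lemma 1, the shift by $\delta_n$ changes the probability for $T_0$ by at most $C_ae$.

(ii) The upper bound follows from (i). For the lower bound put $a=1-\alpha$. If $e$ exceeds a large constant $e_\alpha$, then (A.9) and Chebyshev's inequality give $\Pr(U_n\le y_a)\le a/2$, which suffices. Otherwise $h=\min(\mathrm EU_n,\,y_a-y_{a/2})\ge c_\alpha e$. Since $\Lambda=0$, (2.4) and Lemma 1 give
$$\Pr(U_n>y_a)\ge\Pr(U_n-\mathrm EU_n>y_a-h)\ge\alpha+c_\alpha e-C_\alpha\sqrt p/m.$$
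As $\sqrt p/m\le\sqrt2\,e\,d^{-1/4}$, the last term is absorbed when $d\ge d_\alpha$.

(iii) By (i), the Kolmogorov distance is at most $a+C_ae$ for every $a$. This proves sufficiency. Conversely, suppose the distance tends to zero while $e\to e_\infty\in(0,\infty]$ along a subsequence. If $e_\infty=\infty$, then $U_n\to\infty$ in probability by (A.9), whereas $\mathrm EU_0^2=1$, a contradiction. If $e_\infty<\infty$, then $U_n$ and $U_0$ are bounded in $L^2$, so $\mathrm EU_n-\mathrm EU_0\to0$. This contradicts (A.9). ∎

### A.5 Proof of Theorem 3

The notation of this subsection is local. The classical Gaussian inequalities used here are in Ledoux and Talagrand (1991).

Suppose $w<\infty$. By monotone convergence it suffices to treat finite $\mathcal S$, with constants that do not depend on it. We may then take the $\phi_t$ in a Euclidean space. Put
$$\epsilon=w^{1/2}m^{-1/52},\qquad\beta=w^2\epsilon^{-5},\qquad B=\lceil w^{13}\epsilon^{-24}\rceil,$$
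so that $m=w^{26}\epsilon^{-52}$. We must obtain the bound $C_kw\epsilon$, and may assume that $\epsilon$ is small.

*Step 1: two facts about Wishart matrices.* Let $\mathbf W_b=b^{-1/2}\sum_{j\le b}(g_jg_j^T-\mathbf I)$. Let $\mathbf W_\infty$ be its Gaussian limit, which is symmetric with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Suppose a set $\mathcal H$ has radius at most $\tau$ and $\mathrm E\sup_{h\in\mathcal H}|\langle g_1,h\rangle|\le2w$. The moment bound of Koltchinskii and Lounici (2017), applied in $\ell^\infty(\mathcal H)$, states that
$$\Big\|\sup_{h,h'\in\mathcal H}|h^T\mathbf W_bh'|\Big\|_3\le C(\tau w+w^2/\sqrt b). \tag{A.10}$$
By Fatou's lemma this extends to $b=\infty$.

Next, for $b\ge4$ and any four unit vectors $\pi_1,\dots,\pi_4$, there is a coupling with
$$\Big\|\max_{l\le4}\sup_t|\pi_l^T(\mathbf W_b-\mathbf W_\infty)\phi_t|\Big\|_2\le Cw/\sqrt b. \tag{A.11}$$
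Indeed, rotate so that these vectors lie in the first $r\le4$ coordinates, and split the data matrix accordingly as $(\mathbf X_1,\mathbf X_2)$. Bartlett's decomposition gives $\mathbf X_1=\mathbf O(\sqrt b\,\mathbf I+\mathbf R)$, where $\mathbf O$ has orthonormal columns. The matrix $\mathbf R$ is upper triangular with independent entries, standard normal above the diagonal and distributed as $\chi_{b-l+1}-\sqrt b$ on it. Also $\mathbf G=\mathbf O^T\mathbf X_2$ is standard Gaussian and independent of $\mathbf R$. The first $r$ rows of $\mathbf W_b$ are
$$(\mathbf R+\mathbf R^T,\ \mathbf G)+b^{-1/2}\mathbf R^T(\mathbf R,\ \mathbf G).$$
The second term contributes $O_2(w/\sqrt b)$ to (A.11). A standardized sum of $b$ i.i.d. variables with finite fourth moment can be coupled to a standard normal within $O(b^{-1/2})$ in $L^2$ (Rio 2009). Since $2\mathbf R_{ll}=b^{-1/2}(\chi^2_{b-l+1}-b)+O_2(b^{-1/2})$, the diagonal of $\mathbf R+\mathbf R^T$ can be coupled to independent $N(0,2)$ variables within $O_2(b^{-1/2})$. This proves (A.11).

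*Step 2: reduction to finitely many cells.* For a $k$-tuple $Z$ of symmetric matrices, write $Z(\phi,\psi)=(\phi^TZ_i\psi)_{i\le k}$ and
$$\Phi(Z)=\sup_{s,t}|\mathbf PZ(\phi_s,\phi_t)|/\sqrt{\varpi(s,t)}.$$
The data give a tuple $Z$ with independent $Z_i\sim\mathbf W_{m_i}$ and $\Phi(Z)^2=(k-1)\sup_uA$. A tuple $Z'$ of independent copies of $\mathbf W_\infty$ has $\Phi(Z')^2\sim(k-1)F_0$. By (A.10), both $\Phi(Z)$ and $\Phi(Z')$ have mean at most $C_kw$. In particular $F_0$ is finite.

By Sudakov's inequality, $\{\phi_t\}$ contains an $\epsilon^2$-net of log-cardinality at most $Cw^2\epsilon^{-4}$. Let $\pi_t$ be a net point nearest to $\phi_t$. For a pair $c$ of net points, put
$$M_c(Z)=\sup_{(\pi_s,\pi_t)=c}\frac{\big|\mathbf P[Z(\pi_s,\phi_t)+Z(\phi_s,\pi_t)-Z(\pi_s,\pi_t)]\big|}{\sqrt{\varpi(s,t)}},\qquad\tilde\Phi=\frac1\beta\log\sum_ce^{\beta M_c}.$$
The bracket differs from $Z(\phi_s,\phi_t)$ by $Z(\phi_s-\pi_s,\phi_t-\pi_t)$. By (A.10), the supremum of this difference has mean at most $C_kw\epsilon^2$. Also $0\le\tilde\Phi-\max_cM_c\le C\epsilon$. Hence $|\tilde\Phi-\Phi|\le C\epsilon$, at both $Z$ and $Z'$, outside an event of probability $C_kw\epsilon$.

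*Step 3: replacement by blocks.* Split each $Z_i$ into $B$ independent blocks distributed as $\sqrt{b/m_i}\,\mathbf W_b$, with sizes $b$ differing by at most one. These sizes exceed $4w^2$. Replace the blocks one at a time by independent copies of $\sqrt{b/m_i}\,\mathbf W_\infty$, which turns $Z$ into $Z'$.

At a given step, condition on all other blocks. Let $\Delta_c$ and $\Delta'_c$ be the increments of $M_c$ caused by adding the old and the new block. By (A.10), $\max_c|\Delta_c|$ and $\max_c|\Delta'_c|$ have $L^3$ norm at most $Cw/\sqrt B$. Any two cells $c,c'$ involve at most four net points. Applying (A.11), with a separate coupling for each pair of cells, gives
$$|\mathrm E\Delta_c-\mathrm E\Delta'_c|\le\frac{Cw}{\sqrt m},\qquad|\mathrm E\Delta_c\Delta_{c'}-\mathrm E\Delta'_c\Delta'_{c'}|\le\frac{Cw^2}{\sqrt{Bm}}.$$

Let $f$ be an $\epsilon$-step. As a function of $(M_c)_c$, $f(\tilde\Phi)$ has partial derivatives of order $l=1,2,3$ whose absolute values sum to at most $C\epsilon^{-1}\beta^{l-1}$ (Chernozhukov, Chetverikov and Kato 2013). Taylor's formula, summed over the $kB$ steps, yields
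$$|\mathrm Ef(\tilde\Phi(Z))-\mathrm Ef(\tilde\Phi(Z'))|\le\frac{C_k}\epsilon\Big(\frac{wB}{\sqrt m}+\beta w^2\sqrt{\frac Bm}+\frac{\beta^2w^3}{\sqrt B}\Big)\le C_kw\epsilon.$$

*Step 4: the denominator.* Consider the sample moments $n_i^{-1}\sum_{j\in I_i}X_j(s)^qX_j(t)^{q'}$ with $q,q'\le2$. Let $\Omega$ be their largest absolute deviation from their means, over all $i,s,t,q,q'$.

Symmetrize with standard normal multipliers $\varepsilon_j$ and condition on the data. The nonconstant monomials vanish at the origin and are $CK_i^3$-Lipschitz on the range of the data, where $K_i=1+\max_{j\in I_i}\sup_t|X_j(t)|$. Gaussian concentration gives $\|K_i\|_6\le C(w+\sqrt{\log n_i})$. By the Sudakov–Fernique inequality,
$$\mathrm E\Omega\le C\sum_i\frac1{n_i}\mathrm E\Big[K_i^3\sup_t\Big|\sum_{j\in I_i}\varepsilon_jX_j(t)\Big|\Big]\le C_k\frac{w^4(\log m)^{3/2}}{\sqrt m}\le C_k\epsilon^3.$$
Each $\mathcal E_i/m_i$ is a polynomial function of these sample moments with bounded coefficients, and it equals $1+O(1/m)$ at their means. So $\sup_u|D-1|\le C\epsilon^2$ and $\Phi(Z)\le1/\epsilon$ outside an event of probability $C_kw\epsilon$. When both hold,
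$$\big|\sqrt{(k-1)F_{\max}}-\Phi(Z)\big|\le C\epsilon.$$

*Step 5: conclusion.* The variable $\Phi(Z')$ is the supremum of a centered Gaussian process with unit variances, indexed by $(s,t)$ and the unit vectors in the range of $\mathbf P$. The inequality of Chernozhukov, Chetverikov and Kato (2014) gives
$$\sup_x\Pr(|\Phi(Z')-x|\le h)\le4h[1+\mathrm E\Phi(Z')]\le C_kwh.$$
Together with Steps 2–4, this bounds the Kolmogorov distance by $C_kw\epsilon=C_kw^{3/2}m^{-1/52}$.

Finally, suppose $w=\infty$. By the zero–one law and Fernique's theorem, $\sup_{\mathcal S}|X_1|=\infty$ almost surely. For fixed $s$, the process $\sqrt{\varpi(s,t)}\,\omega_1(s,t)$ has the law of $X_1(t)+\rho(s,t)g$, with $g$ an independent standard normal variable. Hence $F_0=\infty$ almost surely. Moreover, $F_{\max}$ dominates its restriction to any finite subset of $\mathcal S$, to which the first part applies. Letting these subsets increase to $\mathcal S$ shows that $F_{\max}\to\infty$ in probability. ∎
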